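\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Lower and upper tail bounds for the support size of NPMLE\\ for Gaussian mixtures with bounded means}
\author{Claude}
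\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how often the nonparametric maximum likelihood estimator (NPMLE) for Gaussian location mixtures fits unusually many components. The dimension $d$ is fixed, and the true and fitted means lie in a fixed compact set with nonempty interior. With $n$ independent observations, the probability of at least $k$ fitted components is $\exp(-\Theta(k^{1+1/d}\log k))$. This holds for every true mixture when $C(\frac{\log n}{\log\log n})^d\le k\le c(\log n)^d$. For finite mixtures it holds whenever $C\le k\le c(\log n)^d$, with constants depending on the number of true components. In these ranges, we thus obtain the optimal form, up to constants in the exponent, of the self-regularization and structural adaptation theorems of Han, Shen and Wu. We also show that, along a growing sample from a finite mixture, the number of fitted components is almost surely unbounded.

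The lower bound comes from samples for which a slightly diffuse prior nearly satisfies the optimality condition. The upper bound applies the area formula to the maximal log-likelihood, viewed as a function of empirical moments.
\end{abstract}

\section{Introduction}

Given observations $X_1,\dots,X_n\in\R^d$ and a compact set $K\subset\R^d$, the nonparametric maximum likelihood estimator (NPMLE) \cite{KW} of a Gaussian location mixture is
\begin{equation}\label{eq:npmle}
\widehat G\in\operatorname*{arg\,max}_{G\in\cP(K)}\sum_{i=1}^n\log p_G(X_i),\qquad p_G(x)=\int_K\varphi(x-\theta)\,dG(\theta),
\end{equation}
where $\varphi$ is the standard normal density and $\cP(K)$ is the set of probability measures on $K$. Nothing in \eqref{eq:npmle} limits the number of atoms, and convex geometry only guarantees a solution with at most $n$ of them \cite{Lin83}.

The typical number is far smaller. Write $L_n=\log n/\log\log n$. When $K$ is a cube, Han, Shen and Wu \cite{HSW} proved that $|\supp(\widehat G)|=O_\Prob(L_n^d)$ for every true prior on $K$ (\emph{self-regularization}), and that $|\supp(\widehat G)|=O_\Prob(1)$ for a finitely supported one (\emph{structural adaptation}). These orders cannot be lowered, so the remaining question is how reliably the two properties hold. At a level $k$ equal to a large multiple of $L_n^d$, the failure probability in \cite{HSW} is $\exp(-ck^{1/(2d)})$. For finite mixtures, their theorem leaves open whether some fixed number of atoms suffices with probability tending to one.

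We answer these questions as follows.
\begin{enumerate}
\item \emph{A lower bound.} In both settings, and for $k$ up to a small multiple of $(\log n)^d$, the failure probability at level $k$ is at least $\exp(-Ck^{1+1/d}\log k)$. In particular, no fixed number of atoms suffices, even for data from a single Gaussian.
\item \emph{A matching upper bound.} In the same ranges, the failure probability is at most $\exp(-ck^{1+1/d}\log k)$. This implies both theorems of \cite{HSW} and does not require $K$ to be a cube.
\end{enumerate}

\subsection{Model and main theorems}

Fix $d\ge1$ and a compact set $K\subset\R^d$ with nonempty interior. The observations are iid with density $p_\star=p_{G_\star}$, where $G_\star\in\cP(K)$ and $n\ge3$. Let $\cP_s(K)$ be the set of priors with at most $s$ atoms, and put $N_n=|\supp(\widehat G)|$. Uniqueness of $\widehat G$ is not needed: our upper bounds concern the event that some maximizer has at least $k$ support points, and our lower bounds the event that all maximizers do.

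\begin{theorem}[Arbitrary mixtures]\label{thm:general}
There are $c,C>0$, depending only on $K$, such that for every $G_\star\in\cP(K)$ and every $k$ with $CL_n^d\le k\le c(\log n)^d$,
\begin{equation}\label{eq:main}
\exp\big(-Ck^{1+1/d}\log k\big)\le\Prob(N_n\ge k)\le\exp\big(-ck^{1+1/d}\log k\big).
\end{equation}
\end{theorem}

For a large fixed $B$ and all large $n$, this reads $\Prob(N_n\ge BL_n^d)=n^{-\Theta(B^{1+1/d}L_n^d)}$. Thus self-regularization fails with superpolynomially small probability, and the order of the exponent is the same for every prior.

\begin{theorem}[Finite mixtures]\label{thm:finite}
For each $s\ge1$ there are $c,C>0$, depending only on $K$ and $s$, such that \eqref{eq:main} holds for every $G_\star\in\cP_s(K)$ and every $k$ with $C\le k\le c(\log n)^d$.
\end{theorem}

Consequently $\liminf_n\Prob(N_n\ge k)>0$ for every $k$. The next result shows that structural adaptation has no almost sure version.

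\begin{theorem}[Growing samples]\label{thm:as}
Let $X_1,X_2,\dots$ be iid from $p_{G_\star}$ with $G_\star\in\cP_s(K)$. There are $c,C>0$, depending only on $K$ and $s$, such that almost surely
\[
\limsup_{n\to\infty}\frac{N_n}{(\log\log n/\log\log\log n)^{d/(d+1)}}\ge c,
\qquad
\limsup_{n\to\infty}\frac{N_n}{L_n^{d/(d+1)}}\le C.
\]
\end{theorem}

\subsection{Prior and related work}

Self-regularization was discovered in one dimension by Polyanskiy and Wu \cite{PW}. Both \cite{PW} and \cite{HSW} count critical points of the directional derivative of the log-likelihood (the KKT function) by complex analysis. The lower bound $N_n=\Omega_\Prob(L_n^d)$ in \cite{HSW} applies to a prior that is hard to approximate by finite mixtures \cite{MWY}. Such reasoning detects only atoms that statistical accuracy requires, whereas the atoms in our lower bound are superfluous. For $d\ge2$, Polyanskiy and Sellke \cite{PS} construct bounded deterministic datasets with arbitrarily many fitted atoms.

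The closest precursor of our upper bound is the work of Jiang \cite{Jiang} on a likelihood with auxiliary random weights. Jiang shows that each atom contributes a direction of curvature to the optimal value as a function of the weights, and then uses an injective change of variables to get a tail exponential in $k$. We borrow both ideas; inequality \eqref{eq:curv} below is the analogue of \cite[Lemma 1]{Jiang}. Two further ingredients are needed here. The ordinary NPMLE has no weights, so we move the observations. To obtain the correct exponent, we also construct a nonlinear change of variables that gains a factor $\exp(ck^{1/d}\log k)$ per atom. Differentiability of the optimal value in the observations was used by Wang \cite{Wang} to prove uniqueness.

For finite mixtures we use the moment comparison of Zhang and Volgushev \cite{ZV}, in the form given in \cite{HSW}. Counting atoms by the rank of a moment matrix is classical \cite{Lin89}. Finally, for $d=1$ the exponent $k^2\log k$ is also that of the probability that the planar Gaussian analytic function has $k$ zeros in a fixed disk \cite{Kri}. Our lower bound shares with that work the idea of making the first coefficients of a random power series small.

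\paragraph{Notations}
We write $\E_nf=\frac1n\sum_if(X_i)$, $\E_\star f=\int fp_\star$, $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\gamma=\max_{\theta\in K}\norm\theta$. Vector norms are Euclidean and matrix norms are operator norms. The orthonormal Hermite polynomials in $L_2(\varphi)$ are $\psi_\alpha$, $\alpha\in\mathbb Z_+^d$.

\paragraph{Organization of the paper}
Section~\ref{sec:local} localizes the NPMLE, Section~\ref{sec:outline} outlines the argument, and Section~\ref{sec:disc} discusses the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two bounds, and Section~\ref{sec:proofs} deduces the theorems. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Moment neighborhoods and localization}\label{sec:local}

For a finite signed measure $\nu$ on $K$, let $\mu_\alpha(\nu)=\int\theta^\alpha d\nu$ and
\begin{equation}\label{eq:r}
r_\nu(z)=\int_Ke^{\theta\cdot z-\norm\theta^2/2}\,d\nu(\theta)=\sum_\alpha\mu_\alpha(\nu)\frac{\psi_\alpha(z)}{\sqrt{\alpha!}},\qquad z\in\C^d.
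\end{equation}
Thus $p_G=r_G\varphi$; we write $r_\star=r_{G_\star}$. For $G\in\cP(K)$ and $x,y\in\R^d$ with $\gamma\norm y\le1$, we have $\cos(\theta\cdot y)\ge1/2$ on $K$, and hence
\begin{equation}\label{eq:rbound}
ce^{-\gamma\norm x}\le|r_G(x+iy)|\le e^{\gamma\norm x}.
\end{equation}
We also use, for $\Lambda>0$,
\begin{equation}\label{eq:hermite}
|\psi_\alpha(z)|\le e^{|\alpha|/2+\sqrt{|\alpha|}\norm z},\qquad
\sum_\alpha\Lambda^{|\alpha|}\frac{|\psi_\alpha(z)|}{\sqrt{\alpha!}}\le e^{\Lambda\sqrt d\norm z+d\Lambda^2/2}.
\end{equation}
The first bound is Cauchy's estimate for the generating function $e^{t\cdot z-t\cdot t/2}$ on the circles $|t_l|=\sqrt{\alpha_l}$. The second follows by taking absolute values termwise in its power series.

The proofs involve an integer parameter $m$. Throughout,
\begin{equation}\label{eq:standing}
m_0\le m\le c_0\log n,\qquad h=m^{m/20},\qquad\delta=h/\sqrt n.
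\end{equation}
Fix $\Lambda\ge\gamma$. In Sections~\ref{sec:lower} and~\ref{sec:upper}, all constants depend only on $K$ and $\Lambda$; $c_0\le1/10$ is sufficiently small and $m_0$ is sufficiently large. Define the weakly compact convex sets
\[
\cG(t)=\big\{G\in\cP(K):|\mu_\alpha(G)-\mu_\alpha(G_\star)|\le t\Lambda^{|\alpha|}\text{ for all }\alpha\big\}.
\]
By \eqref{eq:r} and \eqref{eq:hermite},
\begin{equation}\label{eq:growth}
|r_G(z)-r_\star(z)|\le Ct\,e^{C\norm z},\qquad G\in\cG(t),\ z\in\C^d.
\end{equation}
Let $\cL$ be the event that every NPMLE belongs to $\cG(\delta)$. The following lemma, proved in Appendix~\ref{app}, is the only place where the two settings differ.

\begin{lemma}\label{lem:local}
\emph{(a)} If $m\ge40L_n$, then $\cL$ holds for every sample and every $G_\star\in\cP(K)$.

\emph{(b)} For each $s$ there are $\Lambda\ge\gamma$ and $c,C>0$, depending only on $K$ and $s$, such that $\Prob(\cL^c)\le Ce^{-ch^2}$ for every $G_\star\in\cP_s(K)$.
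\end{lemma}

We will repeatedly use Markov's polynomial inequality: on a cube of half-side $R$, a polynomial $q$ of degree at most $j$ satisfies $\norm{\partial_lq}_\infty\le j^2\norm q_\infty/R$.

\section{Proof outline}\label{sec:outline}

Both bounds take $k\asymp m^d$. The exponent $m^{d+1}\log m$ arises from about $m^d$ directions, each contributing a factor $m^{-\Theta(m)}$.

\emph{Lower bound.} Let $G_1$ be obtained from $G_\star$ by spreading mass $n^{-1/2}$ uniformly over a cube. The resulting change in the law of the sample has bounded $\chi^2$-divergence, yet the moment matrices of $G_1$ of order at most $m$ have eigenvalues at least $n^{-1/2}C^{-m}$. We consider samples for which the Taylor coefficients of orders $1,\dots,m$ of the KKT function at $G_1$ are at most $m^{-m}$. A Fourier argument shows that this costs a factor $m^{-O(m)}$ per coefficient. For such samples, the low moments of $\widehat G$ are within $n^{-1/2}m^{-cm}$ of those of $G_1$. A moment matrix of $\widehat G$ of size $cm^d$ then has full rank.

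\emph{Upper bound.} We move the observations in a cube along polynomial vector fields and use their empirical Chebyshev moments $\xi$ as coordinates. Each log-likelihood is nearly linear in $\xi$, so a small correction makes the optimal value a convex function $\Phi$. Its gradient consists essentially of the coefficients of $\log(r_{\widehat G}/r_\star)$. Since $r_{\widehat G}$ is entire, this gradient lies in a very thin, curved set. We build a convex function $\Omega$ that has a small gradient and a large Hessian across that set. The map
\[
\xi\mapsto\xi+\nabla\Omega(\nabla\Phi(\xi))
\]
is injective and moves points only slightly. Where the NPMLE has $k$ atoms, however, its Jacobian is at least $m^{cmk}$. These values of $\xi$ must therefore occupy very little volume.

\section{Discussion}\label{sec:disc}

\paragraph{Limit laws.}
It is asked in \cite{HSW} whether $N_n$ converges in distribution for a fixed finite mixture. We do not settle convergence. Theorem~\ref{thm:finite} shows that every subsequential limit has unbounded support and tail $\exp(-\Theta(k^{1+1/d}\log k))$. In particular, no such limit is a shifted Poisson law.

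\paragraph{Further questions.}
The constants in the two exponents of \eqref{eq:main} do not match, and we have no lower bound for $k>c(\log n)^d$. The two rates in Theorem~\ref{thm:as} also differ. We expect the smaller one to be correct, but a proof would require a version of Proposition~\ref{prop:upper} that controls all sample sizes between $n$ and $2n$ at once.

\section{Lower bound from a nearly flat KKT function}\label{sec:lower}

Put $m'=\lfloor m/100\rfloor$.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:standing}. With probability at least $\exp(-Cm^{d+1}\log m)-\Prob(\cL^c)$, every NPMLE has at least $\binom{m'+d}{d}$ support points.
\end{proposition}

Let $U$ be the uniform distribution on a fixed cube contained in $K$. For $\eps\in[n^{-1/2},2n^{-1/2}]$, set $G_1=(1-\eps)G_\star+\eps U$ and $r_1=r_{G_1}$. Since $h\ge4$, we have $G_1\in\cG(\delta)$. Define
\begin{equation}\label{eq:Z}
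Y_\alpha=\frac{\psi_\alpha}{r_1},\qquad Z_\alpha=\sqrt n\,\E_nY_\alpha,\qquad
\cZ=\sum_{\alpha\ne0}\frac{\Lambda^{|\alpha|}}{\sqrt{\alpha!}}|Z_\alpha|.
\end{equation}
The numbers $Z_\alpha/\sqrt{\alpha!}$, $\alpha\neq0$, are the Taylor coefficients of the KKT function $\theta\mapsto\sqrt n\,(\E_n[\varphi(\cdot-\theta)/p_{G_1}]-1)$.

\subsection{Flatness forces many atoms}

Divide $Q_1=[-1,1]^d$ into cubes of side $1/(2dm^2)$. Let $\cW$ be the event that each contains at least half its expected number of observations. Chernoff's bound gives $\Prob(\cW^c)\le e^{-\sqrt n}$. By Markov's polynomial inequality, a polynomial $q$ of degree at most $m$ satisfies $|q|\ge\frac12\sup_{Q_1}|q|$ on one of the small cubes. Hence on $\cW$,
\begin{equation}\label{eq:spread}
\E_n[q^2\mathbf 1_{Q_1}]\ge cm^{-2d}\sup_{Q_1}q^2.
\end{equation}

\begin{lemma}\label{lem:rank}
On $\cL\cap\cW\cap\{\cZ\le2m^{-m/3}\}$, every NPMLE has at least $\binom{m'+d}{d}$ support points.
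\end{lemma}

\begin{proof}
Let $v=r_{\widehat G}-r_1$. By \eqref{eq:rbound}, we have $\log(1+v/r_1)\le v/r_1-cv^2\mathbf 1_{Q_1}$. The empirical mean of the left side is nonnegative by optimality of $\widehat G$. Since $\widehat G,G_1\in\cG(\delta)$, the expansion \eqref{eq:r} gives
\[
\E_n[v^2\mathbf 1_{Q_1}]\le C\,\E_n[v/r_1]\le C\delta n^{-1/2}\cZ\le n^{-1}m^{-m/4}.
\]
Let $q$ be the Taylor polynomial of $v$ of degree $m$ at the origin. By \eqref{eq:growth} and Cauchy's estimate with radius $j$, the coefficients of $v$ of order $j\ge1$ are at most $\delta(C/j)^j$. Thus $\sup_{Q_1}|v-q|\le n^{-1/2}m^{-m/2}$, and \eqref{eq:spread} yields $\sup_{Q_1}|q|\le n^{-1/2}m^{-m/9}$. Applying Markov's polynomial inequality repeatedly,
\begin{equation}\label{eq:close}
|\partial^\alpha v(0)|\le m^{4m'}\sup_{Q_1}|q|\le n^{-1/2}m^{-m/15},\qquad|\alpha|\le2m'.
\end{equation}

Consider the moment matrix
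\[
M(G)=\big(\partial^{\alpha+\beta}r_G(0)\big)_{|\alpha|,|\beta|\le m'}=\Big(\int\theta^{\alpha+\beta}e^{-\norm\theta^2/2}dG\Big)_{|\alpha|,|\beta|\le m'},
\]
whose rank is at most $|\supp(G)|$. A polynomial of degree at most $m$ with unit $L_2(U)$ norm has a coefficient vector of norm at most $C^m$, as one sees by expanding it in the Legendre basis of the cube. Therefore $M(G_1)\succeq\eps M(U)\succeq n^{-1/2}C^{-m}I$. By \eqref{eq:close},
\[
\norm{M(\widehat G)-M(G_1)}\le(m+1)^dn^{-1/2}m^{-m/15}<n^{-1/2}C^{-m}.
\]
Hence $M(\widehat G)$ has full rank $\binom{m'+d}{d}$.
\end{proof}

\subsection{Small-ball lower bound}

\begin{lemma}\label{lem:smallball}
For $\eps=n^{-1/2}$, we have $\Prob(\cZ\le m^{-m/3})\ge\exp(-Cm^{d+1}\log m)$.
\end{lemma}

\begin{proof}
\emph{Change of measure.} Let $B=\{\norm x\le3\sqrt{\log n}\}$. Both $\varphi$ and $p_{G_1}$ give $B^c$ mass at most $n^{-4}$. Under $\Prob_1$, let the observations be iid from $p_{G_1}$ conditioned on $B$. By \eqref{eq:rbound}, $\chi^2(p_{G_1}\|p_\star)\le C/n$, so $d\Prob_1/d\Prob$ has bounded second moment. By Cauchy--Schwarz, every event satisfies $\Prob(\cdot)\ge c\,\Prob_1(\cdot)^2$. It suffices to prove the lemma under $\Prob_1$.

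For $j=|\alpha|\ge1$,
\begin{equation}\label{eq:Y}
\sup_B|Y_\alpha|\le C^jn^{1/200},\qquad\E_1Y_\alpha^2\le C^j,\qquad|\E_1Y_\alpha|\le1/n.
\end{equation}
The first two bounds follow from \eqref{eq:rbound} and \eqref{eq:hermite}. The last follows from $\int_BY_\alpha p_{G_1}=-\int_{B^c}\psi_\alpha\varphi$ and Cauchy--Schwarz.

\emph{High degrees.} Bernstein's inequality and \eqref{eq:Y} give $\Prob_1(|Z_\alpha|>j^{j/10})\le2\exp(-j^{j/10}/C^j)$. Summing,
\begin{equation}\label{eq:high}
\Prob_1\big(|Z_\alpha|>|\alpha|^{|\alpha|/10}\text{ for some }|\alpha|>m\big)\le e^{-h}.
\end{equation}

\emph{Characteristic function of the low degrees.} Let $Y,Z\in\R^J$ collect the coordinates with $1\le|\alpha|\le m$, so $J\le(m+1)^d$. Put $\phi(t)=\E_1e^{it\cdot Y}$. We claim that
\begin{equation}\label{eq:cramer}
1-|\phi(t)|\ge C^{-m}\min(1,\norm t^2),\qquad t\in\R^J.
\end{equation}
For $t\neq0$, write $t\cdot Y=\norm t f$, where $f=q/r_1$ and $q$ is a polynomial of degree at most $m$ with $\int q\varphi=0$ and $\int q^2\varphi=1$. By \eqref{eq:hermite}, there is a centered ball $B'$ of radius $C\sqrt m$ outside which $(1+q^2)\varphi$ has integral at most $e^{-m}$. For small $c_0$ we have $2B'\subset B$.

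The $p_{G_1}$-average of $f$ over $B'$ is at most $2e^{-m}$ in absolute value. If $\omega$ denotes the oscillation of $f$ on $B'$, it follows that
\[
\tfrac12\le\int_{B'}q^2\varphi\le(\omega+2e^{-m})^2\int r_1^2\varphi.
\]
Thus $\omega\ge c$, and $b:=\norm{\nabla f(x_0)}\ge c/\sqrt m$ for some $x_0\in B'$. On $2B'$ we have $p_{G_1}\ge C^{-m}$. There we also have $\norm{\nabla^2f}\le C^m$, by \eqref{eq:rbound}, \eqref{eq:hermite} and Cauchy's estimate.

Take a cube centered at $x_0$, with one axis parallel to $\nabla f(x_0)$ and side $w=C^{-m}$, on which the derivative of $f$ along that axis lies in $[b/2,2b]$. For any $\vartheta\in\R$, a change of variable along this axis shows that the average of $1-\cos(\norm tf-\vartheta)$ over the cube is at least $c\min\{1,(\norm tbw)^2\}$. Since $1-|\phi(t)|=\min_\vartheta\E_1[1-\cos(\norm tf-\vartheta)]$, this proves \eqref{eq:cramer}.

\emph{Fourier inversion.} For small $c_0$, \eqref{eq:cramer} gives $|\phi(t/\sqrt n)|^n\le\exp(-n^{1/10})$ whenever $\norm t\ge n^{1/10}$, and \eqref{eq:Y} gives $\norm Y\le n^{1/100}$ on $B$. For $\norm t\le n^{1/10}$, Taylor expansion and \eqref{eq:Y} then yield
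\[
n\log\phi(t/\sqrt n)=-\tfrac12\E_1(t\cdot Y)^2+O(n^{-1/10}).
\]
In this range the real part of $\phi(t/\sqrt n)^n$ is therefore at least $\frac12\exp(-C^m\norm t^2)$. With $\eta=m^{-2m}$,
\[
\E_1e^{-\norm Z^2/(2\eta^2)}=\Big(\frac\eta{\sqrt{2\pi}}\Big)^J\int\phi(t/\sqrt n)^ne^{-\eta^2\norm t^2/2}\,dt\ge(\eta C^{-m})^J-e^{-n^{1/10}}.
\]
The left side is at most $\Prob_1(\norm Z\le m^{-m})+\exp(-m^{2m}/2)$. As $n^{1/10}\ge e^m$, we conclude that $\Prob_1(\norm Z\le m^{-m})\ge2m^{-3mJ}$.

Remove the event in \eqref{eq:high}. With $\Prob_1$-probability at least $m^{-3mJ}$, using $\alpha!\ge|\alpha|!/d^{|\alpha|}$, we obtain
\[
\cZ\le Cm^{-m}+\sum_{j>m}C^jj^{-j/2+j/10}\le m^{-m/3}.\qedhere
\]
\end{proof}

Proposition~\ref{prop:lower} follows from Lemmas~\ref{lem:rank} and~\ref{lem:smallball}, since $\Prob(\cW^c)\le\exp(-e^m)$ is negligible.

\section{Upper bound from volume expansion}\label{sec:upper}

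\begin{proposition}\label{prop:upper}
Assume \eqref{eq:standing} and let $k=4(m+1)^d$. The probability that some NPMLE belongs to $\cG(\delta)$ and has at least $k$ support points is at most $m^{-mk/100}$.
\end{proposition}

In this section, set
\[
R=m^{1/4},\qquad Q=[-R,R]^d,\qquad\tau=e^{-k^4}.
\]
We write $A\lesssim B$ if $A\le e^{C\sqrt m}B$. This notation absorbs fixed powers of $k$ and factors $e^{CR^2}$.

Let $\cA$ be the set of samples that admit an NPMLE as in the proposition\footnote{The samples admitting such an NPMLE form a $\sigma$-compact set, because the maximizer relation is closed and $\{G:|\supp(G)|\ge k\}$ is weakly open. Thus $\cA$ is measurable.} and satisfy
\begin{equation}\label{eq:outliers}
\sum_{i=1}^n\min\Big\{1,\frac{e^{\norm{X_i}^2/4}}{nh}\Big\}\le\frac k4.
\end{equation}
This sum has independent terms in $[0,1]$ and mean at most $C/h$. By Chernoff's bound, \eqref{eq:outliers} fails with probability at most $h^{-k/4}=m^{-mk/80}$. It remains to bound $\Prob(\cA)$.

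\subsection{Chebyshev approximation}

Let $P_\alpha$ be the product Chebyshev polynomials on $Q$, orthonormal for the product arcsine distribution, and let $[f]_\alpha$ denote the coefficients of $f$ in this basis. Put $\cI=\{\alpha:1\le|\alpha|\le k^5\}$, and now let $J=|\cI|$. Write
\[
a(f)=([f]_\alpha)_{\alpha\in\cI}\in\R^J,\qquad q_a=\sum_{\alpha\in\cI}a_\alpha P_\alpha\quad(a\in\R^J).
\]
Let $\cE_\varrho$ be the product of $d$ filled ellipses with foci $\pm R$ and semiaxes summing to $\varrho R$. If $f$ is holomorphic near $\cE_\varrho$, then $|[f]_\alpha|\le2^{d/2}\varrho^{-|\alpha|}\sup_{\cE_\varrho}|f|$, by \cite[Theorem 8.1]{Tre} applied in each variable. Taking $\varrho=j/R$, an entire function with $|f(z)|\le Ce^{C\norm z}$ satisfies
\begin{equation}\label{eq:entire}
|[f]_\alpha|\le(C'R/j)^j,\qquad j=|\alpha|>m.
\end{equation}
Next let $\cE=\cE_{1+c/R}$, with $c$ so small that $\gamma\norm{\operatorname{Im}z}\le1$ on $\cE$, and put $\norm f_\cE=\sup_\cE|f|$. Since $\norm{P_\alpha}_{C^2(Q)}\le C|\alpha|^4$, summing over $|\alpha|>k^5$ gives
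\begin{equation}\label{eq:trunc}
\norm{f-[f]_0-q_{a(f)}}_{C^2(Q)}\le\tau\norm f_\cE.
\end{equation}

By \eqref{eq:rbound}, $1\lesssim|r_G|\lesssim1$ on $\cE$ for all $G\in\cP(K)$. Let
\[
f_G=\log\frac{r_G}{r_\star}=\int_0^1\frac{r_G-r_\star}{r_{(1-t)G_\star+tG}}\,dt.
\]
Then \eqref{eq:rbound} and \eqref{eq:growth} give, for a constant $C_0$,
\begin{equation}\label{eq:fG}
\norm{f_G}_\cE\lesssim\delta,\qquad\sup_Q|f_G|\le C_0R,\qquad G\in\cG(2\delta).
\end{equation}

\subsection{Moving the observations}

Let $\chi(x)=\prod_l(1-x_l^2/R^2)_+^2$ and $\Gamma=(\E_\star[\chi\nabla P_\alpha\cdot\nabla P_\beta])_{\alpha,\beta\in\cI}$. We first check that $\norm{\Gamma^{-1}}\lesssim1$. If $\norm a=1$, then $q_a$ has arcsine mean zero and variance one, so $\sup_Q|\partial_lq_a|\ge1/(2dR)$ for some $l$. By Markov's polynomial inequality, $|\partial_lq_a|\ge1/(4dR)$ on a subcube of $Q$ of side $R/(2dk^{10})$. On the concentric cube of half that side, $\chi p_\star\gtrsim1$. Hence $a^\top\Gamma a\gtrsim1$.

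For $y\in\R^J$ define
\[
T_y(x)=x+\chi(x)\nabla q_{\Gamma^{-1}y}(x).
\]
The displacement is supported on $Q$ and has $C^1$ norm $\lesssim\norm y$. Let $\rho=e^{-C_1\sqrt m}n^{-1/2}$ with $C_1$ large, and let $B_t$ be the open centered ball of radius $t$ in $\R^J$. For $y\in B_{4\rho}$, the map $T_y$ is a $C^1$ diffeomorphism of $\R^d$ that preserves $Q$. Since $\norm{\nabla\log p_\star(x)}\le\norm x+\gamma$, it also satisfies
\[
\Big|\frac{p_\star(T_yx)\det DT_y(x)}{p_\star(x)}-1\Big|\le n^{-1/2}.
\]
Write $T_yX=(T_yX_i)_{i\le n}$. The density of the law of $X$ relative to that of $T_yX$ thus has second moment at most $(1+1/n)^n\le3$. By Cauchy--Schwarz and averaging over $y\in B_\rho$,
\begin{equation}\label{eq:average}
\Prob(\cA)^2\le3\,\E\,\frac{\vol\{y\in B_\rho:T_yX\in\cA\}}{\vol(B_\rho)}.
\end{equation}

We change coordinates from $y$ to
\[
\xi(y)=\big(\E_n[P_\alpha\circ T_y-P_\alpha]\big)_{\alpha\in\cI}.
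\]
Here $\xi(0)=0$, $\norm{D^2\xi}\lesssim1$ on $B_{4\rho}$, and $D\xi(0)=\Gamma_n\Gamma^{-1}$, where $\Gamma_n$ is the empirical version of $\Gamma$. Call the sample \emph{regular} if $\norm{\Gamma_n\Gamma^{-1}-I}\le1/(4J)$. By Hoeffding's inequality, this fails with probability at most $e^{-\sqrt n}$.

Fix a regular sample. For large $C_1$, we have $\norm{D\xi-I}\le1/(2J)$ on $B_{4\rho}$. Hence $\xi$ is injective there, has Jacobian at least $1/2$, and maps $B_\rho$ into $B_{(1+1/J)\rho}$. By the contraction principle, it has a smooth inverse $y(\xi)$ on $B_{3\rho}$, whose first two derivatives are $\lesssim1$. Put
\[
X^\xi=T_{y(\xi)}X,\qquad\E^\xi f=\frac1n\sum_if(X_i^\xi).
\]
Only observations in $Q$ move, and $\E^\xi q_a-\E^0q_a=\xi\cdot a$ exactly. Therefore \eqref{eq:trunc} gives, for real functions $f$ that extend holomorphically near $\cE$,
\begin{equation}\label{eq:linear}
\norm{\nabla_\xi\E^\xi f-a(f)}+\norm{\nabla_\xi^2\E^\xi f}\lesssim\tau\norm f_\cE,\qquad\xi\in B_{3\rho}.
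\end{equation}
We will bound the volume of $V=\{\xi\in B_{(1+1/J)\rho}:X^\xi\in\cA\}$.

\subsection{Two convex functions}

By \eqref{eq:fG} and \eqref{eq:linear}, there is $\kappa\lesssim\delta\tau$ that bounds $\norm{\nabla^2_\xi\E^\xi f_G}$ for all $G\in\cG(2\delta)$. Thus
\[
\Phi(\xi)=\max_{G\in\cG(2\delta)}\E^\xi f_G+\frac\kappa2\norm\xi^2
\]
is convex on $B_{3\rho}$. By Alexandrov's theorem \cite[Theorem 14.25]{Vil}, at almost every point $\Phi$ has a second-order expansion and its subdifferential is differentiable, with derivative $\nabla^2\Phi\succeq0$. Let $V'$ consist of the points of $V$ where this holds.

For $\xi\in V'$, let $G\in\cG(\delta)$ be an NPMLE for $X^\xi$ with at least $k$ support points, and put $b=\nabla\Phi(\xi)$. As $G$ attains the maximum defining $\Phi$, we have $b=\nabla_\xi\E^\xi f_G+\kappa\xi$. By \eqref{eq:trunc}, \eqref{eq:fG} and \eqref{eq:linear},
\[
\sup_Q|q_b-f_G+[f_G]_0|\lesssim\delta\tau.
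\]
Note that $\delta\tau\le h\tau\le\sqrt\tau$. Hence $b$ lies in the open convex set $\mathcal D=\{a:\sup_Q|q_a|<3C_0R\}$. With $\omega=\exp(-[f_G]_0)$, we also obtain
\begin{equation}\label{eq:recover}
\sup_Q|r_\star e^{q_b}-\omega r_G|\lesssim\delta\tau,\qquad1\lesssim\omega\lesssim1,\qquad|\omega-1|\lesssim\delta.
\end{equation}

For $\alpha\in\cI'=\{\alpha:m<|\alpha|\le k^2\}$, define
\[
c_\alpha(a)=[r_\star(e^{q_a}-1)]_\alpha.
\]
On $\mathcal D$, the quantities $\norm a$, $\norm{\nabla c_\alpha}$ and $\norm{\nabla^2c_\alpha}$ are all $\lesssim1$. By \eqref{eq:recover}, $c_\alpha(b)$ differs from $\omega[r_G-r_\star]_\alpha+(\omega-1)[r_\star]_\alpha$ by an amount $\lesssim\delta\tau$. Using \eqref{eq:growth}, \eqref{eq:entire} and $\tau\le j^{-j}$ for $j\le k^2$, we find a constant $C_2$ such that
\begin{equation}\label{eq:thin}
|c_\alpha(b)|\le\sigma_\alpha:=\delta(C_2R/j)^j,\qquad j=|\alpha|,\ \alpha\in\cI'.
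\end{equation}
These inequalities describe the thin set containing the gradient. Define on $\mathcal D$
\[
\Omega(a)=\beta\Big(\sum_{\alpha\in\cI'}\sqrt{\sigma_\alpha^2+c_\alpha(a)^2}+A_0\norm a^2\Big),\qquad A_0=1+\sum_{\alpha\in\cI'}\sup_{\mathcal D}\norm{\nabla^2c_\alpha}.
\]
The function $t\mapsto\sqrt{\sigma^2+t^2}$ is convex and $1$-Lipschitz, and its second derivative is at least $1/(3\sigma)$ for $|t|\le\sigma$. Consequently $\nabla^2\Omega\succeq\beta I$ on $\mathcal D$, and we may choose
\begin{equation}\label{eq:beta}
\beta\gtrsim n^{-1/2}\quad\text{such that}\quad\sup_{\mathcal D}\norm{\nabla\Omega}\le\rho/J.
\end{equation}
Moreover, by \eqref{eq:thin},
\begin{equation}\label{eq:W}
\nabla^2\Omega(b)\succeq\sum_{\alpha\in\cI'}\frac\beta{3\sigma_\alpha}\nabla c_\alpha(b)\nabla c_\alpha(b)^\top.
\end{equation}

\subsection{Lower bound for the Jacobian}

We need a growth bound for exponential sums that holds without any separation of the atoms. It is proved in Appendix~\ref{app}.

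\begin{lemma}\label{lem:expsum}
If $\nu$ is a signed measure supported on at most $k$ points of $K$, then
\[
|r_\nu(z)|\le e^{(\sqrt d+2\gamma)\norm z}\max_{|\alpha|<k}|\partial^\alpha r_\nu(0)|,\qquad z\in\C^d.
\]
\end{lemma}

\begin{lemma}\label{lem:jac}
For $\xi\in V'$, let $S=\nabla^2\Phi(\xi)$ and $W=\nabla^2\Omega(\nabla\Phi(\xi))$. Then $\det(I+WS)\ge m^{mk/40}$.
\end{lemma}

\begin{proof}
\emph{Curvature from the atoms.} Keep $G$ and $b$ as above, and fix $k$ distinct points of $\supp(G)$. For a signed measure $\nu$ of total mass zero on these points, let $u=r_\nu/r_G$ and $g_\nu=\nabla_\xi\E^\xi u$, with $u$ held fixed in the differentiation. We claim that
\begin{equation}\label{eq:curv}
\zeta^\top S\zeta\ge2\zeta\cdot g_\nu-\E^\xi u^2,\qquad\zeta\in\R^J.
\end{equation}
If the chosen points are atoms of $G$, then $G+t\nu\in\cG(2\delta)$ for small $|t|$, so
\[
\Phi(\xi+t\zeta)\ge\E^{\xi+t\zeta}\big[f_G+\log(1+tu)\big]+\frac\kappa2\norm{\xi+t\zeta}^2.
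\]
Equality holds at $t=0$. Comparing second-order terms and using the definition of $\kappa$ gives \eqref{eq:curv}. In general, replace each point mass in $\nu$ by $G$ conditioned on a small ball around that point, apply the same argument, and let the radii tend to zero.

\emph{A subspace of directions.} Let $\mathcal N$ be the space of those $\nu$ that also satisfy
\[
[u]_0=0,\qquad[r_\nu]_\alpha=0\ \text{ for }|\alpha|\le m,\qquad r_\nu(X_i^\xi)=0\ \text{ whenever }e^{\norm{X_i^\xi}^2/4}>nh.
\]
Since $X^\xi$ satisfies \eqref{eq:outliers}, there are at most $2+(m+1)^d+k/4$ linear constraints in all. Thus $\dim\mathcal N\ge k/4$. We will show that, with $\lambda=m^{m/10}$,
\begin{equation}\label{eq:gain}
g_\nu\ne0\quad\text{and}\quad g_\nu^\top Wg_\nu\ge\lambda\,\E^\xi u^2\qquad\text{for all nonzero }\nu\in\mathcal N.
\end{equation}

Distinct exponentials are linearly independent, so by Lemma~\ref{lem:expsum} we may normalize $\max_{|\alpha|<k}|\partial^\alpha r_\nu(0)|=1$. Then $\norm u_\cE\lesssim1$, and the coefficients $t_\alpha=[r_\nu]_\alpha$ satisfy \eqref{eq:entire}. Differentiating the Chebyshev series and using Markov's polynomial inequality gives
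\[
1\le C\sum_{|\alpha|>m}|\alpha|^{2k}|t_\alpha|.
\]
By \eqref{eq:entire}, the terms with $|\alpha|>k^2$ contribute at most $1/2$. Therefore
\begin{equation}\label{eq:large}
\max_{\alpha\in\cI'}|t_\alpha|\ge k^{-5k}.
\end{equation}

\emph{Upper bound for $\E^\xi u^2$.} For $j=|\alpha|>m$ and $x\in\R^d$,
\[
|P_\alpha(x)|\le2^{d/2}(1+2\norm x/R)^j\le2^{d/2}(\sqrt j/R)^je^{2\sqrt j\norm x}.
\]
Together with \eqref{eq:rbound}, this gives a constant $C_3\ge1$ with
\[
\frac{|P_\alpha(x)|}{r_G(x)}\le w_\alpha e^{\norm x^2/8},\qquad w_\alpha:=(C_3\sqrt j/R)^j\ge1.
\]
By \eqref{eq:entire}, $\sum_{|\alpha|>k^2}w_\alpha|t_\alpha|\le e^{-k^2}$. From now on, let $\alpha$ maximize $w_\alpha|t_\alpha|$ over $\cI'$. By \eqref{eq:large}, $w_\alpha|t_\alpha|\ge k^{-5k}\ge e^{-k^2}$. Summing the Chebyshev series, which converges on all of $\R^d$, gives $|u(x)|\lesssim w_\alpha|t_\alpha|e^{\norm x^2/8}$. The last constraint defining $\mathcal N$ and \eqref{eq:outliers} now imply
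\begin{equation}\label{eq:A}
\E^\xi u^2\lesssim h\,w_\alpha^2t_\alpha^2.
\end{equation}
Since $w_\alpha\le(C_3k)^{k^2}$, we also have $|t_\alpha|\ge e^{-k^3}$.

\emph{Lower bound for $g_\nu^\top Wg_\nu$.} By \eqref{eq:trunc}, \eqref{eq:linear} and $[u]_0=0$, we have $\sup_Q|q_{g_\nu}-u|\lesssim\tau$. Since $\nabla c_\alpha(b)\cdot g_\nu=[r_\star e^{q_b}q_{g_\nu}]_\alpha$ and $r_Gu=r_\nu$, \eqref{eq:recover} gives
\[
|\nabla c_\alpha(b)\cdot g_\nu-\omega t_\alpha|\lesssim\sqrt\tau.
\]
This error is negligible because $|t_\alpha|\ge e^{-k^3}$. Hence $|\nabla c_\alpha(b)\cdot g_\nu|\gtrsim|t_\alpha|$, and in particular $g_\nu\neq0$. Combining \eqref{eq:thin}--\eqref{eq:W} with \eqref{eq:A} and $\delta=h/\sqrt n$,
\[
g_\nu^\top Wg_\nu\gtrsim\frac{\beta}{h\sigma_\alpha w_\alpha^2}\,\E^\xi u^2\gtrsim\frac1{h^2}\Big(\frac R{C_2C_3^2}\Big)^{|\alpha|}\E^\xi u^2.
\]
Here $R=m^{1/4}$, $|\alpha|>m$ and $h^2=m^{m/10}$. The factor on the right, including the hidden one, is at least $C^{-m}m^{3m/20}\ge\lambda$. This proves \eqref{eq:gain}.

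\emph{Conclusion.} Apply \eqref{eq:curv} with $\zeta=Wg_\nu/\lambda$. By \eqref{eq:gain}, the vector $v=W^{1/2}g_\nu$ satisfies $v^\top W^{1/2}SW^{1/2}v\ge\lambda\norm v^2$. As $\nu$ ranges over $\mathcal N$, these vectors form a subspace of dimension at least $k/4$. The matrix $W^{1/2}SW^{1/2}$ is positive semidefinite, so
\[
\det(I+WS)=\det(I+W^{1/2}SW^{1/2})\ge\lambda^{k/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

Define $\Xi(\xi)=\xi+\nabla\Omega(\nabla\Phi(\xi))$ on $V'$. This map is injective. Indeed, if $\Xi(\xi)=\Xi(\xi')$ and $b,b'$ are the corresponding gradients of $\Phi$, then
\[
0=(\xi-\xi')\cdot(b-b')+(\nabla\Omega(b)-\nabla\Omega(b'))\cdot(b-b')\ge\beta\norm{b-b'}^2.
\]
Thus $b=b'$, and then $\xi=\xi'$. By \eqref{eq:beta}, the image of $\Xi$ lies in $B_{(1+2/J)\rho}$, whose volume is at most $e^2\vol(B_\rho)$.

The map $\Xi$ is differentiable relative to $V'$ at each point of $V'$, with derivative $I+WS$. Hence $V'$ is a countable union of measurable sets on which $\Xi$ is Lipschitz, and the area formula applies \cite[3.1.8, 3.2.3]{Fed}. By Lemma~\ref{lem:jac},
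\[
m^{mk/40}\vol(V)\le\int_{V'}\det D\Xi=\vol(\Xi(V'))\le e^2\vol(B_\rho).
\]
For a regular sample, the volume ratio in \eqref{eq:average} is therefore at most $2e^2m^{-mk/40}$. We conclude that
\[
\Prob(\cA)^2\le3\big(e^{-\sqrt n}+2e^2m^{-mk/40}\big).
\]
Since $\sqrt n\ge e^m$, adding the probability that \eqref{eq:outliers} fails gives a total of at most $Cm^{-mk/80}\le m^{-mk/100}$.\qed

\section{Proof of the main theorems}\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:general} and~\ref{thm:finite}}

Take $\Lambda=\gamma$ for Theorem~\ref{thm:general}, and take $\Lambda$ from Lemma~\ref{lem:local}(b) for Theorem~\ref{thm:finite}. Given $k$, let $m$ be the smallest integer with $\binom{\lfloor m/100\rfloor+d}{d}\ge k$ for the lower bound, and the largest integer with $4(m+1)^d\le k$ for the upper bound. In both cases $m\asymp k^{1/d}$.

With suitable constants, the assumed range of $k$ ensures \eqref{eq:standing}. In Theorem~\ref{thm:general} it also ensures $m\ge40L_n$. By Lemma~\ref{lem:local}, $\Prob(\cL^c)$ is either zero or at most $C\exp(-cm^{m/10})$, which is negligible compared with $\exp(-Cm^{d+1}\log m)$. Propositions~\ref{prop:lower} and~\ref{prop:upper} now give \eqref{eq:main}.\qed

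\subsection{Proof of Theorem~\ref{thm:as}}

For a large constant $C$ and all large $n$, Theorem~\ref{thm:finite} gives $\Prob(N_n\ge CL_n^{d/(d+1)})\le n^{-2}$. The second assertion follows by the Borel--Cantelli lemma.

For the first, take $\Lambda$ from Lemma~\ref{lem:local}(b), and for large $j$ set
\[
n_j=2^{j^2},\qquad m_j=\Big\lfloor c_1\Big(\frac{\log j}{\log\log j}\Big)^{1/(d+1)}\Big\rfloor.
\]
At stage $j$, define $G_1$ with $\eps=(n_j-n_{j-1})^{-1/2}$. Let $\cZ_j'$ be the statistic \eqref{eq:Z} computed from $X_{n_{j-1}+1},\dots,X_{n_j}$. The events $\{\cZ'_j\le m_j^{-m_j/3}\}$ are independent. For small $c_1$, Lemma~\ref{lem:smallball} shows that they have probability at least $1/j$ for all large $j$. Almost surely, infinitely many of them occur.

With the same $G_1$, the statistic computed from the first $n_j$ observations is at most $\cZ_j'+\mathcal R_j$, where
\[
\mathcal R_j=n_j^{-1/2}\sum_{\alpha\ne0}\frac{\Lambda^{|\alpha|}}{\sqrt{\alpha!}}\Big|\sum_{i\le n_{j-1}}Y_\alpha(X_i)\Big|.
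\]
We have $\E_\star Y_\alpha^2\le C^{|\alpha|}$ and $|\E_\star Y_\alpha|=\eps\,|\int\psi_\alpha\varphi\,(r_\star-r_U)/r_1|\le C\eps$. Hence
\[
\E\mathcal R_j\le Cn_j^{-1/2}\big(\sqrt{n_{j-1}}+n_{j-1}\eps\big)\le C2^{-j}.
\]
Since $m_j^{m_j}\le j$ for large $j$, almost surely $\mathcal R_j\le m_j^{-m_j/3}$ eventually. The probabilities of $\cL^c$ and $\cW^c$ at $(n,m)=(n_j,m_j)$ are also summable. Lemma~\ref{lem:rank} therefore gives $N_{n_j}\ge cm_j^d$ infinitely often. As $\log\log n_j\sim2\log j$, this is the first assertion.\qed

\appendix
\section{Proof of auxiliary results}\label{app}

\subsection{Proof of Lemma~\ref{lem:local}}

(a) We have $L_n\log L_n\ge(1-1/e)\log n$. Thus $m\ge40L_n$ implies $h\ge2\sqrt n$, so $\delta\ge2$ and $\cG(\delta)=\cP(K)$.

(b) We use two known results. First, \cite[Lemma 5.4]{HSW}, which rests on the moment comparison of \cite{ZV}, may be applied to a cube containing $K$. It gives $\Lambda=\Lambda(K,s)\ge\gamma$ such that
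\begin{equation}\label{eq:comparison}
|\mu_\alpha(G)-\mu_\alpha(G_\star)|\le\Lambda^{|\alpha|}H(p_G,p_\star)
\end{equation}
for all $\alpha$, all $G\in\cP(K)$ and all $G_\star\in\cP_s(K)$. Hence on $\cL^c$ some NPMLE satisfies $\sqrt nH(p_{\widehat G},p_\star)>h$.

Second, let $\mathcal F_t$ be the class of functions $\sqrt{\bar p}$, where $\bar p=(p_G+p_\star)/2$ and $H(\bar p,p_\star)\le t$. Suppose that its $L_2$ bracketing numbers satisfy
\begin{equation}\label{eq:entropy}
\int_0^t\sqrt{\log N_{[\,]}(u,\mathcal F_t)}\,du\le Ct\qquad\text{for all }t>0.
\end{equation}
Then \cite[Theorem 7.4]{vdG} gives $\Prob(\sqrt nH(p_{\widehat G},p_\star)>h)\le C'e^{-ch^2}$ for $h\ge C'$. This bound uses only that the likelihood of $\widehat G$ is at least that of $G_\star$, so it covers all maximizers at once.

To verify \eqref{eq:entropy}, note that each such $\bar p$ equals $p_{\bar G}$ for some $\bar G\in\cG(t)$, by \eqref{eq:comparison}, and that $r_{\bar G}\ge r_\star/2$. Given an integer $j\ge1$, round each moment difference of order $|\alpha|\le j$ to a multiple of $2^{-j}t\Lambda^{|\alpha|}$, and discard the others. By \eqref{eq:r} and \eqref{eq:hermite}, this produces at most $\exp(Cj^{d+1})$ functions, one of which approximates $r_{\bar G}$ pointwise within
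\[
2^{-j}t\sum_\alpha(2\Lambda)^{|\alpha|}\frac{|\psi_\alpha(x)|}{\sqrt{\alpha!}}\le C2^{-j}t\,e^{C\norm x}.
\]
Truncate the resulting brackets from below at $r_\star/2$, multiply by $\varphi$, and take square roots. By \eqref{eq:rbound}, their $L_2$ width is at most $C2^{-j}t$. Hence $\log N_{[\,]}(u,\mathcal F_t)\le C\log^{d+1}(Ct/u)$ for $u\le t$, which implies \eqref{eq:entropy}.\qed

\subsection{Proof of Lemma~\ref{lem:expsum}}

Let $\theta_1,\dots,\theta_k\in K$ contain the support of $\nu$, and let $A=\max_{|\alpha|<k}|\partial^\alpha r_\nu(0)|$. For a unit vector $v\in\C^d$, put
\[
F_0(t)=r_\nu(tv),\qquad F_l=F_{l-1}'-(\theta_l\cdot v)F_{l-1}\quad(1\le l\le k).
\]
Then $F_k=0$. Since $|F_0^{(l)}(0)|\le d^{l/2}A$ for $l<k$, we have $|F_l(0)|\le D^lA$ with $D=\sqrt d+\gamma$. The functions $y_l=F_l/D^l$ satisfy
\[
y_l'=(\theta_{l+1}\cdot v)y_l+Dy_{l+1}\quad(0\le l<k),\qquad y_k=0.
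\]
Gr\"onwall's inequality gives $\max_l|y_l(t)|\le Ae^{(\gamma+D)t}$ for $t\ge0$. Take $l=0$ and $z=tv$.\qed

\end{document}
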